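\documentclass[11pt,a4paper]{article}
\usepackage[left=1.6cm,right=1.6cm,top=1.5cm,bottom=1.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}

\title{Distributed Learning with a Single Shared Counter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This work asks how much memory a network of $N$ agents needs to learn one of $M$ hypotheses as reliably as a fusion center. The agents have distinct indices, communicate synchronously over a strongly connected network, and observe independent finite-valued signals with positive likelihoods. Belief based rules keep $M-1$ log-ratios at every agent, each growing linearly with the time $t$. We show that one hypothesis and one counter are enough for the whole network. Given any error exponents achievable by a fusion center, we present a rule that comes within any $\epsilon>0$ of them while every agent sends one bit per round and stores $\frac1N\log_2t+O(1)$ bits. If the total memory falls below $\log_2t$ by an unbounded amount, the exponent is zero. We then consider tasks in which agents must output a set, from a prescribed family, that contains the truth. We give a formula for the number of counters that suffices to approach the optimal exponent in every observation model and is necessary in some. It equals $1$ for naming the truth, $\lfloor M/2\rfloor$ for a balanced yes/no question, and $M-1$ for naming one false hypothesis.
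\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed hypothesis testing, agents on a network receive private signals that depend on an unknown hypothesis and exchange messages to identify it. In the standard non-Bayesian rules \cite{Lalitha18,Mitra21a} every agent stores a belief vector over the $M$ hypotheses and transmits it in every round. With doubly stochastic weights, the log-linear rule has the same error exponent as a \textit{fusion center}\footnote{A fusion center sees the observations of all the agents and has unlimited memory.} \cite{Matta25}, although in general every decentralized rule loses a constant factor in error probability \cite{Carpentiero26}.

Much recent work reduces what is transmitted. Authors in \cite{Mitra21b,Toghani22} quantize the beliefs, and authors in \cite{Bordignon23,Cirillo23,Kayaalp24} share the belief on a single hypothesis. Rao and Vyavahare \cite{Rao24} bring such partial sharing to the min-rule of \cite{Mitra21a} and also consider what is \textit{stored}. Their first rule keeps a belief vector for every neighbor. Their memory-efficient rule does not, and it is slower in their simulations. This raises the question of whether saving memory must slow down learning. All the above rules keep at least one full belief vector at each agent. Its log-ratios grow linearly in $t$, so at a fixed precision it occupies $M-1$ \textit{counters}, where a counter means $\log_2t$ bits. At the other extreme, $M+1$ states and a clock give vanishing error \cite{Cover69,Koplowitz75} (see the survey \cite{Berg24}), while authors in \cite{Tay08} show that one bit of memory cannot give exponentially small error. To our knowledge, the memory needed for the optimal exponent with more than two hypotheses has not been determined in the literature, even for one agent.

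In this work, we show that agents can store one hypothesis at a time, as well as share one at a time, at an arbitrarily small cost in the error exponent. The network needs a single counter, whatever the value of $M$, and the digits of this counter can be divided among the agents (Theorem~\ref{th:one}). Messages are single bits combined by taking minima, so nothing is stored per neighbor. With less than one counter the exponent is zero (Theorem~\ref{th:zero}). We then find the worst-case number of counters for every task in which agents output a set that should contain the truth (Theorem~\ref{th:tasks}). Asking for less can cost more: answering a coarser question at its own, higher, optimal exponent may need up to $M-1$ counters. Theorem~\ref{th:regular} gives a lower bound for individual observation models.

Our first rule combines the majority vote of Boyer and Moore \cite{Boyer91} (see also \cite{Misra82}), Page's cumulative sums \cite{Page54} and Hoeffding's goodness-of-fit statistic \cite{Hoeffding65}. Our lower bounds build on Wang's work on deterministic approximate counting \cite{Wang24}. Unlike the belief based rules, ours need agent indices and the target exponents as design parameters.

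\section{System model}
\label{sec:model}

The agents $V=\{1,\dots,N\}$ operate in synchronous rounds on a strongly connected directed graph. Each agent knows its index, $N$, and an upper bound $D\in\{1,\dots,N\}$ on the diameter. The true hypothesis $h^*$ belongs to $\cH=\{h_1,\dots,h_M\}$, where $M\ge2$. At each time $t\in\mathbb N^+$, agent $i$ observes a signal from a finite set $\cO_i$ with law $f_i(\cdot|h^*)$. Signals are independent across time and agents. All likelihoods are positive, and we fix $\mu\ge1$ with $f_i(o|h)\ge e^{-\mu}$ for all $i,o,h$. Let $Q=\sum_i|\cO_i|$ and $K_i(h,h')=\KL(f_i(\cdot|h)\|f_i(\cdot|h'))$. Logarithms are natural unless a base is shown. The following assumption is in force throughout.

\begin{assumption}\label{as:global}
$\sum_{i\in V}K_i(h,h')>0$ for all distinct $h,h'\in\cH$.
\end{assumption}

A \textit{task} is a family $\cA$ of subsets of $\cH$ that is closed under taking subsets, contains all singletons, and does not contain $\cH$. At every time each agent outputs a member of $\cA$, and it errs if this set does not contain $h^*$. The usual learning problem is the task of \textit{identification}, in which $\cA$ consists of the sets of size at most one. A \textit{conflict} is a minimal set not in $\cA$. Thus a set is in $\cA$ exactly when it contains no conflict, and the conflicts of identification are the pairs.

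Let $p_t(h)$ be the probability that some agent errs at time $t$ when $h^*=h$. The \textit{exponent} of a rule is $\liminf_{t}-\frac1t\log\max_hp_t(h)$.\footnote{We use error probability because the rate at which beliefs vanish can be increased at will by raising the beliefs to a power. Corollary~\ref{cor:belief} treats that rate under a condition that excludes such rescaling.}

The \textit{state} of an agent consists of everything it carries from one round to the next, including messages in transit, and its output is computed from its state. Likelihood functions and design parameters belong to the program and are not counted. An agent uses $m$ bits up to time $t$ if it has at most $2^m$ possible states at each time up to $t$. The sum of these numbers over the agents is the \textit{total memory} $m(t)$. In the lower bounds we allow unlimited communication within a round, a free clock and free shared randomness. There, a rule is any randomized time-varying machine with at most $2^{m(t)}$ states that reads the signals of all the agents.

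\subsection{Learning with unlimited memory}
\label{sec:full}

Let $\cX$ be the set of \textit{profiles} $x=(x_1,\dots,x_N)$, where $x_i$ is a distribution on $\cO_i$. The \textit{misfit} of $h$ at $x$ is
\begin{equation*}
c_h(x)=\sum_{i\in V}\KL\big(x_i\,\|\,f_i(\cdot|h)\big)\in[0,N\mu].
\end{equation*}
It is convex and continuous in $x$. The empirical distributions of $L$ rounds of signals form a random profile $X$. By the method of types \cite[Ch.~11]{CoverThomas}, $X$ takes at most $(L+1)^Q$ values, all signal sequences with the same profile are equally likely, and for each possible value $x$,
\begin{equation}
(L+1)^{-Q}e^{-Lc_h(x)}\le \mathsf P_h(X=x)\le e^{-Lc_h(x)},\qquad\text{so that}\qquad \mathsf E_h\,e^{Lc_h(X)}\le(L+1)^Q. \label{eq:types}
\end{equation}

Positive numbers $(E_h)_{h\in\cH}$ are \textit{achievable} if a fusion center can ensure $\liminf_t-\frac1t\log p_t(h)\ge E_h$ for all $h$. Let $C$ be the largest exponent of a fusion center. The next lemma is a version of known results \cite{Leang97,Tuncel05,Mishra24}.

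\begin{lemma}\label{lm:central}
The numbers $(E_h)$ are achievable if and only if for every conflict $T$ there is a probability vector $s$ on $T$ with
\begin{equation}
\sum_{h\in T}s_h\big(c_h(x)-E_h\big)\ge0,\quad\forall x\in\cX. \label{eq:weights}
\end{equation}
Moreover, $C=\min_T\min_{x\in\cX}\max_{h\in T}c_h(x)>0$, where $T$ ranges over the conflicts.
\end{lemma}
\begin{proof}
By the minimax theorem, such an $s$ exists exactly when no $x$ has $c_h(x)<E_h$ for all $h\in T$. Suppose this holds for every conflict, and let $X$ be the profile of the first $t$ rounds. Then $\{h:c_h(X)<E_h\}\in\cA$, and by \eqref{eq:types} this output has $p_t(h)\le(t+1)^Qe^{-tE_h}$.

Conversely, suppose $c_h(x)<E_h$ for all $h$ in a conflict $T$. Take empirical profiles $x^t\to x$ of length $t$. Given $X=x^t$, the law of the output does not depend on $h^*$, and some $h\in T$ is omitted with probability at least $1/M$. One $h$ has this property for infinitely many $t$. For these $t$ we have $p_t(h)\ge M^{-1}(t+1)^{-Q}e^{-tc_h(x^t)}$, so $(E_h)$ is not achievable. Taking all $E_h$ equal gives the formula for $C$. It is positive by compactness and Assumption~\ref{as:global}.
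\end{proof}

\section{Learning with a single counter}
\label{sec:one}

In this section the task is identification. Fix achievable targets $(E_h)$, for example $E_h=C$ for all $h$. For $h'\ne h$ we have $c_{h'}=0$ at the profile $(f_i(\cdot|h'))_i$, so Lemma~\ref{lm:central} gives $E_h\le N\mu$.

Agents communicate only through a one-bit min-rule. To \textit{announce} a bit, the sender puts it in a register and all other agents put $1$ in theirs. For $D$ rounds, each agent transmits its register and replaces it by the minimum of its own bit and the bits it receives. After this, all agents know the bit. Agents take turns in the order of their indices.

Time is divided into blocks of $L\ge2$ rounds. Let $X_n=(X_{1,n},\dots,X_{N,n})$ be the profile of block $n$. The \textit{gain} of $h$ in this block is
\begin{equation}
U_n(h)=\lfloor LE_h\rfloor-Z_n(h),\qquad Z_n(h)=\sum_{i\in V}\Big\lceil L\,\KL\big(X_{i,n}\|f_i(\cdot|h)\big)\Big\rceil. \label{eq:gain}
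\end{equation}
Agent $i$ computes its summand from its own signals and likelihoods, so all agents learn $U_n(h)$ after each announces one integer. With $\Gamma=N\lceil L\mu\rceil$, we have $|U_n(h)|\le\Gamma$ and
\begin{equation}
L\big(E_h-c_h(X_n)\big)-N-1\le U_n(h)\le L\big(E_h-c_h(X_n)\big). \label{eq:round}
\end{equation}

The network maintains a \textit{candidate} $\hat h_n$, which every agent outputs, and an integer counter $w_n\ge0$. It starts with $(\hat h_0,w_0)=(h_1,0)$. During block $n+1$ the agents evaluate $u=U_n(\hat h_{n-1})$ and update
\begin{equation}
(\hat h_n,w_n)=\begin{cases}
(\hat h_{n-1},\;w_{n-1}+u), & w_{n-1}+u\ge0,\\[2pt]
\big(b,\;\lfloor\phi\,U_n(b)^+\rfloor\big), & w_{n-1}+u<0.
\end{cases} \label{eq:update}
\end{equation}
Here $z^+=\max(z,0)$, and $b$ is the first maximizer of $U_n(\cdot)$, found by going through the hypotheses one at a time. The number $\phi=1+w_{n-1}/u\in(0,1]$ is the fraction of the block that remains after the old counter has been used up. Each agent holds one digit of $w_n$, as described in Section~\ref{sec:proof_one}.

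\begin{theorem}\label{th:one}
Let $(E_h)$ be achievable for identification, and let $0<\epsilon<\min(1,\min_hE_h)$. There is a block length $L\le(MNQ\mu/\epsilon)^{O(1)}$ for which \eqref{eq:update} can be carried out with one-bit messages and no external clock, and the following hold with absolute implied constants.
\begin{enumerate}
\item $p_t(h)\le\exp\big(-(E_h-\epsilon)(t-2L)\big)$ for all $h$ and $t$. In particular, almost surely all agents output $h^*$ from some time on.
\item Agent $i$ uses at most $\frac1N\log_2t+O\big(|\cO_i|\log(MNQ\mu/\epsilon)\big)$ bits up to time $t$.
\end{enumerate}
With a clock and growing blocks, the exponents $(E_h)$ themselves are attained with $\frac1N\log_2t+O(\log\log t)$ bits per agent, where this last constant depends on the model.
\end{theorem}

\subsection{Proof of Theorem~\ref{th:one}}
\label{sec:proof_one}

The rule keeps no record of the hypotheses other than the candidate. The following lemma shows that the counter nevertheless bounds the total gain of every hypothesis, on every sample path.

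\begin{lemma}\label{lm:vote}
For every $h\in\cH$ and $n\ge0$,
\begin{equation*}
\sum_{r=1}^nU_r(h)\le n+w_n\mathbf 1\{\hat h_n=h\}.
\end{equation*}
\end{lemma}
\begin{proof}
Fix $h$. For $a\ne h$, let $s$ be the weights in \eqref{eq:weights} for the conflict $\{h,a\}$. Since $c_a-E_a$ takes negative values, $s_h>0$. By \eqref{eq:round}, $s_hU_n(h)+s_aU_n(a)\le0$. Put $g_a=-s_a/s_h\le0$ for $a\neq h$, and $g_h=1$. Then
\begin{equation}
g_aU_n(a)\ge U_n(h),\quad\forall a\in\cH. \label{eq:exchange}
\end{equation}
Let $\Phi_n=g_{\hat h_n}w_n$. We have $\Phi_0=0$ and $\Phi_n\le w_n\mathbf 1\{\hat h_n=h\}$, so it suffices to show that $\Phi_n-\Phi_{n-1}\ge U_n(h)-1$.

Write $a=\hat h_{n-1}$. In the first case of \eqref{eq:update}, $\Phi_n-\Phi_{n-1}=g_aU_n(a)\ge U_n(h)$. In the second case $w_{n-1}=-(1-\phi)U_n(a)$, and therefore
\begin{align*}
\Phi_n-\Phi_{n-1}&=g_b\lfloor\phi U_n(b)^+\rfloor+(1-\phi)g_aU_n(a)\\
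&\stackrel{\text{(a)}}{\ge}\phi\,g_bU_n(b)^+-1+(1-\phi)U_n(h)\stackrel{\text{(b)}}{\ge}U_n(h)-1.
\end{align*}
Step (a) uses \eqref{eq:exchange} and the fact that $g_b$ is either $1$ or nonpositive. Step (b) uses $g_bU_n(b)^+\ge U_n(h)$. This is \eqref{eq:exchange} if $U_n(b)\ge0$, and otherwise it holds because $U_n(h)\le U_n(b)<0$.
\end{proof}

Note that the ratios $g_a$ appear only in the analysis. The agents need not know them.

We next divide the counter among the agents. For use in Section~\ref{sec:tasks}, we do this for a vector $y\in\mathbb Z^\ell$ and any integer $\Gamma\ge2$. Write
\begin{equation*}
y=\sum_{i=1}^NB^{i-1}y^{(i)},\qquad y^{(i)}\in\{0,\dots,B-1\}^\ell\ \text{ for }i<N,\qquad y^{(N)}\in\{-B,\dots,B\}^\ell.
\end{equation*}
Agent $i$ stores the base $B$ and its \textit{digit} $y^{(i)}$. Initially $y=0$ and $B$ is the least power of two with $B\ge\Gamma$. Let $[z]$ denote the point of the interval $[-\Gamma,\Gamma]$ nearest to $z$.

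\begin{lemma}\label{lm:shared}
Each of the following operations takes $O(\ell(N\log\Gamma+N^2))$ announced bits and $O(\ell\log(N\Gamma\ell))$ additional bits of memory per agent:
\begin{enumerate}
\item making $[a\cdot y]$ known to all agents, for a known $a\in\mathbb Z^\ell$ with $\|a\|_1\le\Gamma/2$;
\item adding to $y$ a known $u\in\mathbb Z^\ell$ with $\|u\|_\infty\le\Gamma$.
\end{enumerate}
As long as $\|y\|_\infty$ has never exceeded $Y$, the base satisfies $B\le2\max(\Gamma,Y^{1/N})$.
\end{lemma}
\begin{proof}
For the first operation, let $q_{N+1}=0$ and $q_i=Bq_{i+1}+a\cdot y^{(i)}$, so that $q_1=a\cdot y$. We claim that $[q_i]=\big[B[q_{i+1}]+a\cdot y^{(i)}\big]$. This is clear if $|q_{i+1}|\le\Gamma$. Otherwise, since $|a\cdot y^{(i)}|\le B\Gamma/2$, both arguments have the sign of $q_{i+1}$ and absolute value at least $B\Gamma/2\ge\Gamma$. Hence agents $N,\dots,1$ can announce $[q_N],\dots,[q_1]$ in turn.

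For the second operation, treat $u$ as the carry into agent $1$. Each agent $i<N$ adds the incoming carry to its digit, keeps the remainder modulo $B$, and announces the outgoing carry, which lies in $\{-1,0,1\}^\ell$. Agent $N$ adds its carry, after which its entries are at most $2B$ in absolute value. It announces whether one of them exceeds $B$ in absolute value.

If so, then $\|y\|_\infty\ge B^N$, and the agents double $B$ by $N-1$ passes on each coordinate. In pass $j$, each agent $i=j+1,\dots,N$ in turn announces the parity of its entry and halves the entry, rounding down. Agent $i-1$ places the announced bit above its own bits. The pass preserves $y$, lengthens the entry of agent $j$ by one bit, and preserves the lengths at the other agents $i<N$. So the passes produce the representation in base $2B$. Since doubling requires $B^N\le Y$, the bound on $B$ follows.
\end{proof}

We can now prove the theorem.

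\begin{proof}[Proof of Theorem~\ref{th:one}]
Store $w_n$ as in Lemma~\ref{lm:shared} with $\ell=1$. Since $|u|\le\Gamma$, the value $[w_{n-1}]$ decides which case of \eqref{eq:update} applies, and it equals $w_{n-1}$ in the second case. In both cases all agents then know $w_n-w_{n-1}$, which is at most $\Gamma$ in absolute value. So an update takes at most $\kappa D(MN\log\Gamma+N^2)$ rounds, for an absolute constant $\kappa$. The conditions
\begin{equation}
\kappa D(MN\log\Gamma+N^2)\le L,\qquad N+2+Q\log(L+1)\le\epsilon L \label{eq:L}
\end{equation}
hold for all $L$ above a threshold that is polynomial in $MNQ\mu/\epsilon$. Take $L$ to be this threshold. Each update then fits in one block.

Agent $i$ stores the signal counts of two blocks, its position in the block, a constant number of registers of $O(\log(MN\Gamma))$ bits, and its base and digit. Since $w_n\le t\Gamma$, we have $B\le2\Gamma t^{1/N}$. Summing over the powers of two up to this value, the base and digit together take $O(\Gamma t^{1/N})$ values. This proves part 2.

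The output at time $t$ is $\hat h_n$ for some $n$, determined by $t$, with $nL\ge t-2L$. Hence
\begin{align}
p_t(h)&\stackrel{\text{(a)}}{\le}\mathsf P_h\Big(\sum_{r\le n}U_r(h)\le n\Big)
\stackrel{\text{(b)}}{\le}\mathsf P_h\Big(\sum_{r\le n}Lc_h(X_r)\ge n(LE_h-N-2)\Big)\nonumber\\
&\stackrel{\text{(c)}}{\le}(L+1)^{Qn}e^{-n(LE_h-N-2)}
\stackrel{\text{(d)}}{\le}e^{-nL(E_h-\epsilon)}. \label{eq:tail}
\end{align}
Here (a) is Lemma~\ref{lm:vote} and (b) follows from \eqref{eq:round}. Step (c) is Markov's inequality with \eqref{eq:types} and the independence of the blocks, and (d) follows from \eqref{eq:L}. The Borel--Cantelli lemma completes part 1.

For the last statement, give block $n$ the length $L_n=L+\lfloor\log n\rfloor$, use $L_n$ in \eqref{eq:gain} and in $\Gamma$, and double $B$ also whenever it falls below $\Gamma$. Lemma~\ref{lm:vote} is unchanged, and steps (a)--(c) give
\begin{equation*}
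\log p_t(h)\le-\sum_{r\le n}\big(L_rE_h-N-2-Q\log(L_r+1)\big)=-tE_h+o(t).
\end{equation*}
The memory beyond $\frac1N\log_2t$ bits is $O(\log L_n)=O(\log\log t)$.
\end{proof}

The counter also certifies beliefs. The min-rule guarantees that a false $h$ is rejected at rate $\max_jK_j(h^*,h)$ \cite{Mitra21a}. The next result replaces the maximum by the sum, without overstating the evidence.

\begin{corollary}\label{cor:belief}
Let $E_h=C$ for all $h$. Suppose that every agent keeps a full copy of $w_n$, has a clock, and knows the numbers $K(h,h')=\sum_jK_j(h,h')$. For every $\epsilon>0$ and all large enough $L$, the agents can compute a belief vector $\beta_t$ such that
\begin{equation*}
\liminf_{t\to\infty}-\frac{\log\beta_t(h)}{t}\ge\sum_{j\in V}K_j(h^*,h)-\epsilon\quad\text{a.s.},\quad\forall h\ne h^*,
\end{equation*}
and the odds $\beta_t(\hat h_n)/\beta_t(h)$ never exceed the likelihood ratio of $\hat h_n$ to $h$ for all the signals in the $n$ processed blocks.
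\end{corollary}
\begin{proof}
Write $a=\hat h_n$ and $\theta=\lfloor LC\rfloor\le\Gamma$. By Pinsker's inequality, for all $x$,
\begin{equation*}
c_h(x)-c_a(x)\ge K(a,h)-\mu\sqrt{2Nc_a(x)}\ge K(a,h)-\epsilon/2-N\mu^2c_a(x)/\epsilon.
\end{equation*}
By \eqref{eq:update}, $w_n\le\sum_{r\le n}U_r(a)^+$. Thus $n\theta-w_n\ge\sum_{r\le n}\min(\theta,Z_r(a))\ge(\theta/\Gamma)\sum_{r\le n}Lc_a(X_r)$. The log-likelihood ratio $\sum_{r\le n}L(c_h(X_r)-c_a(X_r))$ is therefore at least
\begin{equation*}
G_n(h)=nL\big(K(a,h)-\epsilon/2\big)-\frac{N\mu^2\Gamma}{\epsilon\theta}(n\theta-w_n).
\end{equation*}
Let $\beta_t$ be proportional to $1$ at $a$ and to $e^{-G_n(h)}$ at $h\ne a$. Almost surely $a=h^*$ for large $n$, and then Lemma~\ref{lm:vote} gives $n\theta-w_n\le n+\sum_{r\le n}Z_r(h^*)$. By \eqref{eq:types} and Jensen's inequality, $\mathsf E Z_r(h^*)\le N+Q\log(L+1)=o(L)$. Since $\Gamma/\theta$ stays bounded as $L$ grows, the strong law of large numbers gives the claim.
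\end{proof}

\subsection{Learning with less than one counter}
\label{sec:less}

The total memory in Theorem~\ref{th:one} is $\log_2t+O(1)$ bits. The following bound shows that this is optimal up to the additive term, for every observation model. It is a many-state form of the subexponential decay in \cite{Tay08}, and its proof adapts the potential argument of \cite{Wang24} to random inputs.

\begin{theorem}\label{th:zero}
Every rule for identification satisfies $\max_hp_t(h)\ge\frac12\exp\big(-N\mu\sqrt{2^{m(t)+1}t}\,\big)$. In particular, its exponent is zero if $\log_2t-m(t)$ is unbounded above.
\end{theorem}
\begin{proof}
Fix two hypotheses $h,h'$ and condition on the randomness of the rule. Let $\nu=N\mu$ and $S=2^{m(t)}$. Let $P_r$ and $P'_r$ be the laws of the joint state at time $r$ under $h$ and $h'$. They have the same support. Define
\begin{equation*}
F_r(\lambda)=\sum_v\min\big(e^\lambda P_r(v),P'_r(v)\big),\quad\lambda\in\mathbb R.
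\end{equation*}
A round first splits each state according to the new signals, and then merges some of the pieces. Merging does not decrease $F_r$. The log-likelihood ratio of one round is at most $\nu$ in absolute value. So splitting multiplies the term of $v$ by at least $e^{-\nu}$, and leaves it unchanged unless $|\lambda-\log(P'_r(v)/P_r(v))|<\nu$.

Thus $\log(F_r/F_{r+1})$ is at most $\nu$ everywhere, and is at most $0$ outside a set of length $2\nu S$. It follows that $\int(\log(F_0/F_t))^+d\lambda\le2\nu^2St$. On the other hand, $F_0(\lambda)=\min(1,e^\lambda)$ and $F_t(\lambda)\le\max(1,e^\lambda)F_t(0)$. With $G=-\log F_t(0)\geq0$, the integrand is at least $(G-|\lambda|)^+$, so $G^2\le2\nu^2St$. Finally, $p_t(h)+p_t(h')\ge F_t(0)=e^{-G}$.
\end{proof}

\section{Learning for general tasks}
\label{sec:tasks}

One counter suffices above because every two hypotheses are in conflict, so evidence for one is evidence against all the others. In this section we find the number of counters for an arbitrary task. Define
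\begin{equation}
d(\cA)=\max\Big\{|T_1\cup\dots\cup T_\rho|-\rho\;:\;T_1,\dots,T_\rho\text{ are conflicts that all meet one set }P\in\cA\Big\}. \label{eq:d}
\end{equation}
Every conflict has at least two elements, so $1\le d(\cA)\le M-1$.

\begin{theorem}\label{th:tasks}
Let $\cA$ be a task, let $d=d(\cA)$, and let $N\ge1$.
\begin{enumerate}
\item For every observation model, all achievable $(E_h)$ and $0<\epsilon<\min_hE_h$, there is a rule with one-bit messages and no external clock such that $p_t(h)=O(e^{-(E_h-\epsilon)t})$ for all $h$, and every agent uses $\frac dN\log_2t+O(1)$ bits. The rule and the constants depend on the model, the task, $(E_h)$ and $\epsilon$.
\item There are an observation model and a number $C'<C$ such that every rule with exponent larger than $C'$ has total memory $m(t)\ge d\log_2t-O(\log\log t)$, even with unlimited communication.
\end{enumerate}
\end{theorem}

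Part 2 uses a model built for the task. We also give a bound for a given model. For a probability vector $s$ on a conflict $T$, let
\begin{equation*}
\Lambda(s)=-\sum_{i\in V}\log\sum_{o\in\cO_i}\prod_{h\in T}f_i(o|h)^{s_h}.
\end{equation*}
Call $T$ \textit{regular} if the following two conditions hold.
\begin{itemize}
\item[(R1)] The maximum of $\Lambda$ over probability vectors on $T$ equals $C$ and is attained at a vector with positive entries.
\item[(R2)] There is no nonzero $a\in\mathbb R^T$ with zero sum for which $\sum_ha_h\log f_i(o|h)$ is constant in $o$ for every $i$.
\end{itemize}

\begin{theorem}\label{th:regular}
If the observation model has a regular conflict $T$, then there is $C'<C$ such that every rule with exponent larger than $C'$ has $m(t)\ge(|T|-1)\log_2t-O(\log\log t)$.
\end{theorem}

\subsection{Proof of the upper bound in Theorem~\ref{th:tasks}}
\label{sec:upper}

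The rule keeps an upper bound on the total gain of each hypothesis, and raises these bounds as far as it can while a valid output remains available. The fully raised vectors are few.

\begin{proof}[Proof of Theorem~\ref{th:tasks}, part 1]
A hypothesis that lies in no conflict can be added to every output, so we may assume there is none. The misfits are bounded, so the weights in \eqref{eq:weights} can be perturbed to positive rationals at a loss of at most $\epsilon/2$. For each conflict $T$ this gives $a_T\in\mathbb Z^{\cH}$, positive on $T$ and zero elsewhere, with $\sum_ha_T(h)(c_h(x)-E_h+\epsilon/2)\ge0$ for all $x$. Let
\begin{equation*}
A=\max_T\|a_T\|_1,\qquad\cK=\{y\in\mathbb Z^{\cH}:a_T\cdot y\le0\text{ for all conflicts }T\}.
\end{equation*}
Define $U_n$ by \eqref{eq:gain} with $E_h-\epsilon/2$ in place of $E_h$. Then $U_n\in\cK$, and $\|U_n\|_\infty\le\bar u$ for a constant $\bar u=O(L)$.

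\textit{The rule.} Start with $y_0=0$. To obtain $y_n$, form $y_{n-1}+U_n\in\cK$ and then raise each coordinate in turn as far as possible within $\cK$. Output $P_n=\{h:y_n(h)>0\}$. Since $y_n\in\cK$, this set contains no conflict, so $P_n\in\cA$. Since $y_n\ge\sum_{r\le n}U_r$, an error under $h$ implies $\sum_{r\le n}U_r(h)\le0$. For large $L$, steps (b)--(d) of \eqref{eq:tail} with $\epsilon/2$ in place of $\epsilon$ give the error bound.

Call $-a_T\cdot y$ the \textit{slack} of $T$, and call $T$ \textit{tight} if its slack is at most $A$. No coordinate of $y_n$ can be raised within $\cK$. Hence
\begin{equation}
\text{every }h\text{ lies in a conflict that is tight at }y_n. \label{eq:cover}
\end{equation}

\textit{Communication.} A conflict that is tight at $y_{n-1}$ has slack at most $A(1+\bar u)$ after $U_n$ is added. By \eqref{eq:cover}, no coordinate is raised by more than this. So throughout the update, each coordinate stays within $J=2A(1+\bar u)$ of its old value, and each slack stays within $AJ$ of its old value. A conflict with old slack at least $\Gamma=2AJ$ therefore never blocks a raise, and this remains true if its old slack is replaced by $\Gamma$.

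Store $y_n$ as in Lemma~\ref{lm:shared} with this $\Gamma$, taking $\bar u$ to be an integer. The agents compute $y_n-y_{n-1}$ from $U_n$ and the values $[a_T\cdot y_{n-1}]$, add it, and read the signs of the coordinates. This takes $O(\log L)$ rounds, which fit in one block when $L$ is large.

\textit{Memory.} Fix $y=y_n$. Let $W$ be the union of the tight conflicts that meet $P_n$, and let $T_1,\dots,T_\rho$ be a minimal subfamily of them with the same union. Each $T_j$ has an element that lies in none of the others, so the vectors $a_{T_j}$ are linearly independent. They are supported on $W$. By \eqref{eq:cover}, each $h\notin W$ lies in a tight conflict on which $y\le0$, and therefore $|y(h)|\le A$. The vectors $a_{T_j}$ and the unit vectors of the $h\notin W$ thus form a family of
\begin{equation*}
\rho+M-|W|\ge M-d
\end{equation*}
linearly independent integer vectors $a$ with $|a\cdot y|\le A$ and $\|a\|_1\le A$. There are $O(1)$ possible families.

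Let $q_i=\lfloor y/B^{i-1}\rfloor$, coordinatewise. For $a$ in the family, $a\cdot q_i$ is an integer of absolute value at most $2A$. The digits are $y^{(i)}=q_i-Bq_{i+1}$ for $i<N$ and $y^{(N)}=q_N$. So, given $B$, the digit $y^{(i)}$ solves one of $O(1)$ linear systems of rank at least $M-d$. Each such system has at most $(2B+1)^d$ solutions in $\{-B,\dots,B\}^{\cH}$.

Since $\|y_n\|_\infty\le nJ$, the base is a power of two of size $O(t^{1/N})$. Summing over these bases, an agent has $O(t^{d/N})$ possible pairs of base and digit at the start of a block. Its state within the block is determined by this pair, its current output, and the signals and bits of the current and previous blocks. These additional data take $O(1)$ values.
\end{proof}

\subsection{Proofs of the lower bounds}
\label{sec:lower}

We use the following theorem of Wang, which is \cite[Theorem~1.4]{Wang24} with $d+1$ letters.

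\begin{lemma}[\cite{Wang24}]\label{lm:wang}
For every $d\ge1$ there is $\kappa_d>0$ such that the following holds for all $n\ge3(d+1)$. Suppose a deterministic time-varying machine reads a word in $\{0,\dots,d\}^n$ once, and for every word its final state gives the number of occurrences of each letter to within $n/(3d)$. Then it has at least $\kappa_dn^d$ states at some time.
\end{lemma}

This result concerns worst-case inputs. The next lemma transfers it to random signals.

\begin{lemma}\label{lm:transfer}
Let $x^0,\dots,x^d\in\cX$ and $C'\in\mathbb R$. Suppose that for any two probability vectors $\pi,\pi'$ on $\{0,\dots,d\}$ with $\|\pi-\pi'\|_\infty\ge1/(3d)$, there are a conflict $T$ and a profile $x$ such that
\begin{equation}
\min\Big(\sum_j\pi_jc_h(x^j),\ \sum_j\pi'_jc_h(x^j)\Big)+c_h(x)\le2C',\quad\forall h\in T. \label{eq:fool}
\end{equation}
Then every rule with exponent larger than $C'$ has $m(t)\ge d\log_2t-O(\log\log t)$.
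\end{lemma}
\begin{proof}
Choose $\gamma>0$ such that the exponent exceeds $C'+\gamma$. Fix a large $t$ and let $S=2^{m(t)}$. We may assume $S\le t^d$. By averaging, we can fix the randomness of the rule so that $\sum_hp_t(h)\le e^{-t(C'+\gamma)}$. Put $L=\lceil(2d/\gamma)\log t\rceil$ and $n=\lfloor t/(2L)\rfloor$. It suffices to show that $S\ge\kappa_dn^d$.

Let $\tilde x^j$ be an empirical profile of length $L$ within $O(1/L)$ of $x^j$. We define a machine on $\{0,\dots,d\}^n$ whose states are the joint states of the rule at times $0,L,\dots,nL$. On reading $j$ in state $v$, it moves to a state that the rule reaches from $v$ on the largest number of signal blocks with profile $\tilde x^j$. That state receives at least a fraction $1/S$ of these blocks. By \eqref{eq:types}, the rule makes this transition under any $h$ with probability at least $S^{-1}(L+1)^{-Q}e^{-Lc_h(\tilde x^j)}$.

Suppose $S<\kappa_dn^d$. Then two words, whose letter frequencies $\pi,\pi'$ are more than $1/(3d)$ apart, lead to the same state $v$. Otherwise, labeling each final state by the counts of any word that reaches it would contradict Lemma~\ref{lm:wang}.

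Take $T$ and $x$ as in \eqref{eq:fool}, and an empirical profile $\tilde x$ of length $t-nL$ within $O(1/t)$ of $x$. No output contains $T$. So there is $h\in T$ that agent $1$ omits at time $t$ on at least a fraction $1/M$ of the continuations from $v$ with profile $\tilde x$. Exchange $\pi$ and $\pi'$ if necessary, so that $\pi$ attains the minimum in \eqref{eq:fool} for this $h$. Then
\begin{align*}
-\log p_t(h)&\le nL\sum_j\pi_jc_h(\tilde x^j)+(t-nL)c_h(\tilde x)+n\log S+nQ\log(L+1)+Q\log(t+1)+\log M\\
&\stackrel{\text{(a)}}{\le}tC'+\gamma t/4+o(t).
\end{align*}
Step (a) uses \eqref{eq:fool}, the uniform continuity of $c_h$, and the facts that $nL=t/2-o(t)$, $n\log S\le\gamma t/4$ and $L\to\infty$. For large $t$ this contradicts the bound on $\sum_hp_t(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tasks}, part 2]
Let $P$ and $T_1,\dots,T_\rho$ attain \eqref{eq:d}, and let $W=\bigcup_jT_j$. Let $y^0\in\mathbb R^{\cH}$ equal $1$ on $P$ and $-1$ elsewhere. Every conflict has an element outside $P$, and each $T_j$ also has one inside $P$. So for each conflict $T$ we can choose a probability vector $s_T$ with support exactly $T$, such that $s_T\cdot y^0=0$ if $T$ is one of the $T_j$ and $s_T\cdot y^0<0$ otherwise. Let $s_{\min}$ be the smallest positive entry of these vectors. Put $R=4/s_{\min}$ and
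\begin{equation*}
\Pi=\{y\in[-R,4]^{\cH}:s_T\cdot y\le0\text{ for all conflicts }T\}.
\end{equation*}
A point of $[-R,4]^{\cH}$ satisfies the constraint of $T$ whenever one of its coordinates in $T$ equals $-R$.

The vectors supported on $W$ and orthogonal to all the $s_{T_j}$ form a space of dimension at least $|W|-\rho=d$. Choose linearly independent $b^1,\dots,b^d$ in it, small enough that the points $y^j=y^0+b^j$ lie in $\Pi\cap[-2,2]^{\cH}$.

\textit{The model.} Let $\cO$ be the set of vertices of $\Pi$. For a large $\lambda$, give every agent the likelihoods
\begin{equation*}
f(o|h)=e^{-\lambda(4-o_h)}/\zeta_h,\qquad o\in\cO,
\end{equation*}
where $\zeta_h$ normalizes. The point equal to $4$ at $h$ and to $-R$ elsewhere is a vertex of $\Pi$. Hence $1\le\zeta_h\le|\cO|$. This vertex has probability at least $1/|\cO|$ under $h$ and at most $e^{-4\lambda}$ under any other hypothesis, so Assumption~\ref{as:global} holds for large $\lambda$.

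For a profile $x$, let $\bar x\in\Pi$ be the average of the means of $x_1,\dots,x_N$. Every point of $\Pi$ arises in this way. The entropy of $x_i$ and $\log\zeta_h$ both lie in $[0,\log|\cO|]$, so
\begin{equation}
\big|c_h(x)-N\lambda(4-\bar x_h)\big|\le N\log|\cO|. \label{eq:linear}
\end{equation}
Every conflict contains an $h$ with $\bar x_h\le0$. Lemma~\ref{lm:central} therefore gives $C\ge4N\lambda-N\log|\cO|$.

\textit{Condition \eqref{eq:fool}.} Choose profiles $x^j$ with $\bar x^j=y^j$. Given $\pi,\pi'$ as in Lemma~\ref{lm:transfer}, let $u=\sum_j\pi_jy^j$ and $u'=\sum_j\pi'_jy^j$, and let $z$ be their coordinatewise maximum. The $y^j$ are affinely independent and agree outside $W$. So $u$ and $u'$ differ by at least $\delta$ at some element of $W$, where $\delta>0$ depends only on the $b^j$. Let $T$ be one of the $T_j$ that contains this element. Since $s_T\cdot u=s_T\cdot u'=0$,
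\begin{equation}
\sigma:=s_T\cdot z=\tfrac12\sum_{h\in T}s_T(h)\,|u_h-u'_h|\ \ge\ \sigma_0:=\tfrac12s_{\min}\delta. \label{eq:sigma}
\end{equation}
Define $v_h=\sigma-z_h\in[-2,4]$ for $h\in T$, and $v_h=-R$ otherwise. Then $s_T\cdot v=0$. By minimality, every other conflict has an element outside $T$, so $v\in\Pi$. Choose $x$ with $\bar x=v$. Since $z_h+v_h=\sigma$ on $T$, \eqref{eq:linear} shows that \eqref{eq:fool} holds with
\begin{equation*}
C'=N\lambda(4-\sigma_0/2)+N\log|\cO|.
\end{equation*}
Neither $\sigma_0$ nor $\cO$ depends on $\lambda$, so $C'<C$ for large $\lambda$. Lemma~\ref{lm:transfer} completes the proof.
\end{proof}

The proof of Theorem~\ref{th:regular} uses the same idea near the profile at which $T$ is hardest to resolve.

\begin{proof}[Proof of Theorem~\ref{th:regular}]
Let $s$ be the maximizer in (R1), and let $x^*_i(o)$ be proportional to $\prod_{h\in T}f_i(o|h)^{s_h}$. Expanding the logarithms gives
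\begin{equation}
\bar c(x):=\sum_{h\in T}s_hc_h(x)=C+\sum_i\KL(x_i\|x^*_i). \label{eq:tilt}
\end{equation}
The derivative $\partial\Lambda/\partial s_h$ equals $c_h(x^*)$ plus a term that does not depend on $h$. Since $s$ has positive entries, these derivatives are equal. So $c_h(x^*)=C$ for all $h\in T$.

The map $x\mapsto(\bar c(x)-c_h(x))_{h\in T}$ is affine, vanishes at $x^*$, and takes values in $s^\perp\subset\mathbb R^T$. Every linear functional on $s^\perp$ is given by a vector with zero sum, so (R2) says that the linear part of this map is onto $s^\perp$. Also, $x^*$ has positive entries. Using a linear right inverse and \eqref{eq:tilt}, we obtain for all small $y\in s^\perp$ a profile $x(y)$ with
\begin{equation*}
c_h(x(y))=C-y_h+O(\|y\|^2),\quad\forall h\in T.
\end{equation*}

Let $d=|T|-1$, let $b^1,\dots,b^d$ be a basis of $s^\perp$, and let $\eta>0$ be small. Put $y^0=0$, $y^j=\eta b^j$ and $x^j=x(y^j)$. Given $\pi,\pi'$, define $u,u',z$ as in the previous proof. As in \eqref{eq:sigma}, $\sigma=s\cdot z\ge\sigma_1\eta$, where $\sigma_1>0$ does not depend on $\eta,\pi,\pi'$. The vector $v=(\sigma-z_h)_{h\in T}$ lies in $s^\perp$ and has norm $O(\eta)$. With $x=x(v)$, the left side of \eqref{eq:fool} is $2C-\sigma+O(\eta^2)$. For small $\eta$, Lemma~\ref{lm:transfer} therefore applies with $C'=C-\sigma_1\eta/4$.
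\end{proof}

\section{Examples}
\label{sec:examples}

We evaluate \eqref{eq:d} for two kinds of task. Table~\ref{tab:d} lists some of the values.

In \textit{classification}, $\cH$ is partitioned into at least two classes and agents must name the class of $h^*$. The conflicts are the pairs from different classes. Conflicts that meet a class $P$ are edges of a bipartite graph between $P$ and its complement. For such a graph without isolated vertices, the number of vertices minus the number of edges is at most the number of components. This is at most $\min(|P|,M-|P|)$, and a matching attains the bound. Hence
\begin{equation*}
d(\cA)=\max_{\text{classes }P}\min\big(|P|,\,M-|P|\big).
\end{equation*}

In \textit{shortlisting}, agents output at most $k$ hypotheses, where $1\le k<M$. The conflicts are the sets of size $k+1$. Any $\rho$ of them that meet one set of size $k$ cover at most $\min(M,\rho k+\min(\rho,k))$ hypotheses. This is attained by giving each conflict one element of that set and $k$ further elements, all new whenever possible. The difference between this number and $\rho$ is largest at the first $\rho$ for which $\cH$ is covered. Hence
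\begin{equation*}
d(\cA)=M-\max\Big(\Big\lceil\frac M{k+1}\Big\rceil,\ \Big\lceil\frac Mk\Big\rceil-1\Big).
\end{equation*}

\begin{table}[h]
\centering
\begin{tabular}{lc}
\hline
Task & Counters $d(\cA)$\\
\hline
Name the true hypothesis & $1$\\
Decide whether one given hypothesis is true & $1$\\
Decide whether $h^*$ lies in a given set of size $\lfloor M/2\rfloor$ & $\lfloor M/2\rfloor$\\
Give a shortlist of two hypotheses ($M\ge5$) & $\lfloor M/2\rfloor+1$\\
Name one false hypothesis & $M-1$\\
\hline
\end{tabular}
\caption{Number of counters that the whole network needs, in the worst observation model, to approach the exponent of a fusion center for the same task.}
\label{tab:d}
\end{table}

Several counters are needed in simple models too. Suppose each agent observes $h^*$ with probability $1-\delta\in(1/M,1)$, and a uniformly chosen other hypothesis otherwise. For shortlists of size $k$ all conflicts are equivalent, and by concavity and symmetry $\Lambda$ is maximized by uniform weights. Since $\Lambda(s)=\min_x\sum_hs_hc_h(x)$, this maximum is $C$ by Lemma~\ref{lm:central} and the minimax theorem, so (R1) holds. For $a$ with zero sum and $o\in T$, the sum in (R2) is a fixed nonzero multiple of $a_o$, so (R2) holds as well. By Theorem~\ref{th:regular}, at least $k$ counters are needed. In this model, ruling out all $M-1$ false hypotheses at nearly the optimal exponent takes one counter, while ruling out just one at nearly its optimal exponent takes $M-1$.

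\section{Conclusion}
\label{sec:conclusion}

We showed that a network can approach every set of error exponents of a fusion center for identification while remembering one hypothesis and one shared counter and exchanging single bits. With less than one counter, the error is not exponentially small. For general tasks we determined the worst-case number of counters exactly. The results concern large $t$: the block length of our rule grows at least linearly with $M$, and the signal counts of a block can dominate the memory at moderate times. It remains to find the exact number of counters for a given model and a general task, and to decide whether anonymous agents can share a counter in the same way.

\begin{thebibliography}{99}

\bibitem{Lalitha18} A. Lalitha, T. Javidi, and A. D. Sarwate, ``Social learning and distributed hypothesis testing,'' \textit{IEEE Trans. Inf. Theory}, vol.~64, no.~9, 2018.

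\bibitem{Mitra21a} A. Mitra, J. A. Richards, and S. Sundaram, ``A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience,'' \textit{IEEE Trans. Autom. Control}, vol.~66, no.~9, 2021.

\bibitem{Matta25} V. Matta, V. Bordignon, and A. H. Sayed, \textit{Social Learning: Opinion Formation and Decision-Making over Graphs}. Now Publishers, 2025.

\bibitem{Carpentiero26} M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, ``A fundamental limit in decentralized decision-making,'' arXiv:2609.07479, 2026.

\bibitem{Mitra21b} A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, ``Distributed inference with sparse and quantized communication,'' \textit{IEEE Trans. Signal Process.}, vol.~69, 2021.

\bibitem{Toghani22} M. T. Toghani and C. A. Uribe, ``Communication-efficient distributed cooperative learning with compressed beliefs,'' \textit{IEEE Trans. Control Netw. Syst.}, vol.~9, no.~3, 2022.

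\bibitem{Bordignon23} V. Bordignon, V. Matta, and A. H. Sayed, ``Partial information sharing over social learning networks,'' \textit{IEEE Trans. Inf. Theory}, vol.~69, no.~3, 2023.

\bibitem{Cirillo23} M. Cirillo, V. Bordignon, V. Matta, and A. H. Sayed, ``Memory-aware social learning under partial information sharing,'' \textit{IEEE Trans. Signal Process.}, vol.~71, 2023.

\bibitem{Kayaalp24} M. Kayaalp, V. Bordignon, and A. H. Sayed, ``Social opinion formation and decision making under communication trends,'' \textit{IEEE Trans. Signal Process.}, vol.~72, 2024.

\bibitem{Rao24} P. R. Rao and P. Vyavahare, ``Distributed learning with partial information sharing,'' arXiv:2411.11411, 2024.

\bibitem{Cover69} T. M. Cover, ``Hypothesis testing with finite statistics,'' \textit{Ann. Math. Statist.}, vol.~40, no.~3, 1969.

\bibitem{Koplowitz75} J. Koplowitz, ``Necessary and sufficient memory size for $m$-hypothesis testing,'' \textit{IEEE Trans. Inf. Theory}, vol.~21, no.~1, 1975.

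\bibitem{Berg24} T. Berg, O. Ordentlich, and O. Shayevitz, ``Statistical inference with limited memory: A survey,'' arXiv:2312.15225.

\bibitem{Tay08} W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, ``On the subexponential decay of detection error probabilities in long tandems,'' \textit{IEEE Trans. Inf. Theory}, vol.~54, no.~10, 2008.

\bibitem{Boyer91} R. S. Boyer and J S. Moore, ``MJRTY: A fast majority vote algorithm,'' in \textit{Automated Reasoning: Essays in Honor of Woody Bledsoe}. Kluwer, 1991.

\bibitem{Misra82} J. Misra and D. Gries, ``Finding repeated elements,'' \textit{Sci. Comput. Program.}, vol.~2, no.~2, 1982.

\bibitem{Page54} E. S. Page, ``Continuous inspection schemes,'' \textit{Biometrika}, vol.~41, 1954.

\bibitem{Hoeffding65} W. Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \textit{Ann. Math. Statist.}, vol.~36, no.~2, 1965.

\bibitem{Wang24} Y. Wang, ``Tight streaming lower bounds for deterministic approximate counting,'' in \textit{Proc. ACM-SIAM SODA}, 2025. Theorem numbers refer to arXiv:2406.12149.

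\bibitem{CoverThomas} T. M. Cover and J. A. Thomas, \textit{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Leang97} C. C. Leang and D. H. Johnson, ``On the asymptotics of $M$-hypothesis Bayesian detection,'' \textit{IEEE Trans. Inf. Theory}, vol.~43, no.~1, 1997.

\bibitem{Tuncel05} E. Tuncel, ``On error exponents in hypothesis testing,'' \textit{IEEE Trans. Inf. Theory}, vol.~51, no.~8, 2005.

\bibitem{Mishra24} H. K. Mishra, M. Nussbaum, and M. M. Wilde, ``On the optimal error exponents for classical and quantum antidistinguishability,'' \textit{Lett. Math. Phys.}, vol.~114, 2024.

\end{thebibliography}

\end{document}
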